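# Necessary and sufficient conditions for the double Monte Carlo estimation of the entropy of a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chauveau and Vandekerkhove estimate the entropy, and the external entropy, of a marginal of a Markov chain with known transition density by a double Monte Carlo average over two independent samples of size $N$. Their Central Limit Theorem (CLT) requires a moment of order $2+\gamma$ for the normalized kernel $r$, and their strong law a moment of order $4+\gamma$. We work at a fixed time and assume only that the integral defining the entropy converges absolutely. We give necessary and sufficient conditions for weak consistency, for strong consistency, and for the CLT with norming $\sqrt N$ and centered limit. Both kinds of consistency are decided by a trimmed mean of $r$. The CLT holds exactly when the limiting variance is finite, $\mathbb P(r>s)=o(s^{-3/2})$, and the trimmed mean satisfies an explicit condition. For the ordinary entropy we also treat the estimator built from a single set of chains, for which the trimmed mean plays no role. Exact thresholds are computed for Gaussian autoregressions and for sums of Student-type variables.

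**Keywords:** Entropy, Markov chains, nested Monte Carlo, Central Limit Theorem, strong consistency, heavy tails.

**AMS subject classification:** 62B10, 60F05, 60F15, 65C05.

## 1 Introduction

Consider a Markov chain, not necessarily homogeneous, on a measurable space $(E,\mathcal E)$. Its transition densities $q^t$ with respect to a $\sigma$-finite measure $\nu$ are known, and its marginal densities satisfy

$$p^{t+1}(y)=\int_E p^t(x)q^t(x,y)\,\nu(dx). \tag{1}$$

We fix $t$ and write $q=q^t$, $p=p^{t+1}$ and $\mu=p^t\nu$. To estimate the entropy $\mathbb E_p(\log p)$, Chauveau and Vandekerkhove (2007) simulate two independent i.i.d. sequences, $(X_k)$ from $p^t$ and $(Y_\ell)$ from $p$, and compute

$$\hat{\mathcal H}_N=\frac1N\sum_{\ell=1}^N\log\Big(\frac1N\sum_{k=1}^N q(X_k,Y_\ell)\Big). \tag{2}$$

We use the convention $\log0=-\infty$. The purpose of this paper is to find out exactly when (2) is consistent and when it satisfies the CLT.

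Without knowledge of the kernel, efficient multivariate entropy estimation is possible under smoothness and tail assumptions (Berrett, Samworth and Yuan, 2019). For a Gaussian kernel and subgaussian $\mu$, Goldfeld et al. (2020) obtain the rate $N^{-1/2}$ for the entropy of the empirical mixture.

Averages of the form (2) also occur as simulated log-likelihoods with common draws. Sung and Geyer (2007) and Armstrong et al. (2015) give sufficient conditions for the asymptotic normality of their maximizers. Chérief-Abdellatif et al. (2025) study a related estimator under moment assumptions on the weights and their logarithms. Zhang et al. (2022) prove CLTs for nested simulation with a shared inner sample, for classes of outer functions which do not contain the logarithm. We know of no earlier necessary and sufficient condition for (2).

### 1.1 External entropy and summary of the results

Formula (2) still makes sense when the $Y_\ell$ follow the marginal law $\pi=p_1^{t+1}\nu$ of a second process. It then estimates the external entropy $\mathcal H=\int\log p\,d\pi$. We treat this general case, the ordinary entropy corresponding to $\pi=p\nu$. Our only standing assumption is

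$$\int_E|\log p|\,d\pi<\infty. \tag{3}$$

Let $r(x,y)=q(x,y)/p(y)$, with $r=1$ on the $\pi$-null set of $y$ where $p(y)\in\{0,\infty\}$. Let $X\sim\mu$ and $Y\sim\pi$ be independent. By (1), $\mathbb E\,r(X,y)=1$ for all $y$. Moments and tails of $r$ always refer to $r(X,Y)$.

For $\log p\in L^2(\pi)$, Chauveau and Vandekerkhove prove weak consistency and the CLT when $\mathbb E\,r^{2+\gamma}<\infty$ for some $\gamma>0$, and strong consistency when $\mathbb E\,r^{4+\gamma}<\infty$. Following Del Moral and Guionnet (1999), they expand the logarithm to second order and control the remainder uniformly over the outer sample.

In Section 2, each of these three statements is replaced by an equivalence (Theorems 1 and 2). It follows that a second moment of $r$ can replace both of their moment assumptions on $r$, and that strong consistency already holds when $\log r$ is integrable. The main tool is a decomposition of the error into a linear part, a term which is always $o_{\mathbb P}(N^{-1/2})$, and two remainders of the same sign. Since these remainders cannot cancel, the decomposition also gives necessity. Theorem 3 deals with a single set of chains.

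Sections 3 and 4 return to the two applications of the original paper. For Gaussian autoregressions, the exact range of variance ratios giving the CLT is twice the range covered there. For sums of Student variables we show that $\mathbb E\,r^2$ is always infinite, and that the CLT nevertheless holds exactly when the number of degrees of freedom exceeds the dimension.

## 2 Exact conditions for the double Monte Carlo estimator

Put

$$R(x)=\int_E r(x,y)\,\pi(dy),\qquad \Psi(s)=\mathbb E\big[r\,\mathbf 1\{r>s\}\big]. \tag{4}$$

We have $\mathbb E R(X)=1$, and $R=1$ $\mu$-a.e. when $\pi=p\nu$.

For $0<u<1$ let $Q_y(u)=\inf\{s\ge0:\mathbb P(r(X,y)>s)\le u\}$. This function is nonincreasing, and $Q_y(U)$ has the law of $r(X,y)$ when $U$ is uniform on $(0,1)$. For real $n\ge1$ define

$$L_n(y)=-\log\int_{1/n}^1Q_y(u)\,du\ \in[0,\infty]. \tag{5}$$

Thus $e^{-L_n(y)}$ is what is left of the mean of $r(X,y)$ after its largest values, of total probability $1/n$, have been discarded. Note that $L_1=\infty$ and $L_n(y)\downarrow0$ as $n\to\infty$. Finally, for $0\le a\le1/2$ set

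$$\Lambda_a(n)=\mathbb E\min\big\{n^a(L_n(Y)-1)_+,\ n\big\}. \tag{6}$$

A *centered law* is a probability on $\mathbb R$ with a finite first moment and mean zero.

**Theorem 1** *Assume (3).*

*(i) $\hat{\mathcal H}_N\to\mathcal H$ in probability if and only if $\Lambda_0(N)\to0$.*

*(ii) $\sqrt N(\hat{\mathcal H}_N-\mathcal H)$ converges in distribution to a centered law if and only if*

$$\mathbb E[\log^2p(Y)]<\infty,\qquad \mathbb E[R(X)^2]<\infty, \tag{7}$$

*and*

$$\sqrt N\,\Psi(N)\to0,\qquad \Lambda_{1/2}(N)\to0. \tag{8}$$

*The limit is then $\mathcal N(0,\Sigma)$, with $\Sigma=\mathrm{var}[\log p(Y)]+\mathrm{var}[R(X)]\ge0$.*

*(iii) Suppose that (7) holds and $0<a<1/2$. Then $N^a(\hat{\mathcal H}_N-\mathcal H)\to0$ in probability if and only if $N^a\Psi(N)\to0$ and $\Lambda_a(N)\to0$.*

Since $\Psi(s)=s\mathbb P(r>s)+\int_s^\infty\mathbb P(r>u)\,du$, the first condition in (8) is equivalent to $\mathbb P(r>s)=o(s^{-3/2})$.

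*Proof.* Write $\mathbf X=(X_k)_{k\ge1}$ and

$$W_N(y)=\frac1N\sum_{k=1}^Nr(X_k,y),\qquad \bar R_N=\frac1N\sum_{k=1}^NR(X_k)=\int W_N\,d\pi,\qquad h_N=\int(\sqrt{W_N}-1)^2\,d\pi.$$

By the Strong Law of Large Numbers (SLLN) and Fubini's theorem, almost surely $W_N\to1$ $\pi$-a.e.

*Step 1: decomposition of the error.* We truncate the logarithm from below and compare it with a Hellinger distance, a device familiar from likelihood theory (see Wong and Shen, 1995). For $w\ge0$ let

$$\lambda(w)=\max(\log w,-2),\qquad \kappa(w)=(-\log w-2)_+,$$

so that $\log w=\lambda(w)-\kappa(w)$. Then

$$(\sqrt w-1)^2\le w-1-\lambda(w)\le7(\sqrt w-1)^2,\qquad \lambda(w)^2\le30(\sqrt w-1)^2. \tag{9}$$

Indeed, put $z=\sqrt w$, so that $w-1=(z-1)^2+2(z-1)$. It is enough to check that

$$0\le2(z-1)-\lambda(w)\le2e(z-1)^2,\qquad |\lambda(w)|\le2e|z-1|.$$

For $z\ge1/e$ these follow from $1-1/z\le\log z\le z-1$. For $z<1/e$ they follow from $\lambda(w)=-2$.

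We now have

$$\hat{\mathcal H}_N-\mathcal H=A_N+(\bar R_N-1)+M_N-B_N-K_N, \tag{10}$$

where

$$\begin{aligned}
A_N&=\frac1N\sum_{\ell=1}^N\log p(Y_\ell)-\mathcal H, &\quad M_N&=\frac1N\sum_{\ell=1}^N\lambda(W_N(Y_\ell))-\int\lambda(W_N)\,d\pi,\\
B_N&=\int\big(W_N-1-\lambda(W_N)\big)\,d\pi, &\quad K_N&=\frac1N\sum_{\ell=1}^N\kappa(W_N(Y_\ell))\in[0,\infty].
\end{aligned}$$

Given $\mathbf X$, the term $M_N$ is a centered i.i.d. average. Hence (9) gives

$$h_N\le B_N\le7h_N,\qquad N\,\mathbb EM_N^2\le30\,\mathbb Eh_N. \tag{11}$$

*Step 2: the size of $h_N$.* Write $W_N(y)-1=V_1+V_2$, where $V_1$ and $V_2$ are the centered empirical means of $r\mathbf 1\{r\le N\}$ and $r\mathbf 1\{r>N\}$ at the point $y$. Separating the cases $|V_1|\ge|V_2|$ and $|V_1|<|V_2|$, we get

$$(\sqrt{W_N}-1)^2\le\min\{(W_N-1)^2,|W_N-1|\}\le4V_1^2+2|V_2|.$$

Therefore

$$\mathbb Eh_N\le\frac4N\,\mathbb E[r\min(r,N)]=\frac4N\int_0^N\Psi(s)\,ds. \tag{12}$$

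As $\Psi(s)\to0$, (11) and (12) show that $\sqrt N M_N\to0$ in $L^2$, with no further assumption.

We also need a converse. For $0<a\le1/2$ and $R\in L^2(\mu)$,

$$N^ah_N\xrightarrow{\mathbb P}0\quad\Longrightarrow\quad N^a\Psi(N)\to0. \tag{13}$$

If $r(X_k,y)>4N$ for some $k\le N$, then $W_N(y)>4$, and so $(\sqrt{W_N(y)}-1)^2\ge W_N(y)/4$. Consequently

$$4h_N\ge\frac1N\sum_{k=1}^NR^{(N)}(X_k),\qquad R^{(N)}(x)=\int r(x,y)\mathbf 1\{r(x,y)>4N\}\,\pi(dy).$$

Here $0\le R^{(N)}\le R$ and $R^{(N)}\to0$ $\mu$-a.e., so $\mathbb E[R^{(N)}(X)^2]\to0$. By Chebyshev's inequality the last average equals $\Psi(4N)+o_{\mathbb P}(N^{-1/2})$. Since $\Psi$ is monotone, (13) follows.

*Step 3: comparison of $W_N$ with the trimmed mean.* For all $y$ we claim that

$$\mathbb P\big(W_N(y)\le4e^{-L_N(y)}\big)\ge\tfrac18,\qquad N\ge2, \tag{14}$$

$$\mathbb P\Big(\inf_{j\ge N}W_j(y)<\tfrac12e^{-L_n(y)}\Big)\le e^{-N/(8n)},\qquad N\ge1,\ n\in[1,\infty). \tag{15}$$

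Represent $r(X_k,y)$ as $Q_y(U_k)$ with i.i.d. uniform $U_k$. The event $\{\min_{k\le N}U_k>1/N\}$ has probability at least $1/4$. Conditionally on it, $W_N(y)$ has mean $e^{-L_N(y)}/(1-1/N)\le2e^{-L_N(y)}$. Markov's inequality gives (14).

For (15) we may suppose that $L_n(y)<\infty$, so that $b=Q_y(1/n)\in(0,\infty)$. The variables $\zeta_k=\min(Q_y(U_k)/b,1)$ lie in $[0,1]$. Their mean $m$ satisfies $m\ge1/n$ and $bm\ge e^{-L_n(y)}$. Their averages $\bar\zeta_j$ form a reverse martingale, and $W_j(y)\ge b\bar\zeta_j$. We apply Doob's inequality to $(e^{-N\bar\zeta_j/2})_{j\ge N}$ and use $e^{-z/2}\le1-3z/8$ on $[0,1]$:

$$\mathbb P\Big(\inf_{j\ge N}\bar\zeta_j<m/2\Big)\le e^{Nm/4}\,\mathbb Ee^{-N\bar\zeta_N/2}\le e^{-Nm/8}.$$

This proves (15).

Next, $L_N(y)>1$ implies

$$\tfrac12<\int_0^{1/N}Q_y(u)\,du\le\tfrac14+\mathbb E\big[r(X,y)\mathbf 1\{r(X,y)>N/4\}\big].$$

Markov's inequality in $y$ then yields

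$$\mathbb P(L_N(Y)>1)\le4\Psi(N/4). \tag{16}$$

We shall combine (14) with the following elementary fact, in which $c$ is a constant:

$$0\le V\le c\ \text{ and }\ \mathbb EV\ge c/8\quad\Longrightarrow\quad\mathbb P(V\ge c/16)\ge1/16. \tag{17}$$

*Step 4: the two remainders.* Let $0\le a\le1/2$, and assume $R\in L^2(\mu)$ if $a>0$. We prove that

$$N^a(B_N+K_N)\xrightarrow{\mathbb P}0\quad\Longleftrightarrow\quad N^a\Psi(N)\to0\ \text{ and }\ \Lambda_a(N)\to0. \tag{18}$$

Suppose that the right side holds. By (11) and (12), $N^a\mathbb EB_N\to0$.

To treat $K_N$, fix $y$ and let $J$ be the smallest integer $j\ge1$ such that $W_N(y)\ge\frac12e^{-L_{N/j}(y)}$. Since $L_1=\infty$, we have $J\le N$. By (15), $\mathbb P(J=j)\le e^{-(j-1)/8}$. On $\{J=j\}$ we have $\kappa(W_N(y))\le(L_{N/j}(y)-1)_+$. Using the subadditivity of $\min(\cdot,1)$, we obtain

$$\begin{aligned}
\mathbb E\min(N^aK_N,1)&\le\mathbb E\min\{N^a\kappa(W_N(Y)),N\}\\
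&\le\sum_{j=1}^Ne^{-(j-1)/8}\,\mathbb E\min\{N^a(L_{N/j}(Y)-1)_+,N\}\\
&\le\sum_{j=1}^Nj\,e^{-(j-1)/8}\Lambda_a(N/j).
\end{aligned}$$

Because $\Lambda_a(n)\le2\Lambda_a(\lfloor n\rfloor)$, the function $\Lambda_a$ is bounded on $[1,\infty)$ and vanishes at infinity. The last sum tends to zero by dominated convergence.

Conversely, suppose that the left side of (18) holds. Both terms are nonnegative, so $N^aB_N$ and $N^aK_N$ each tend to zero in probability. Then $N^a\Psi(N)\to0$, by (11) and (13) if $a>0$, and trivially if $a=0$. Put

$$I_N=\int\min\{N^a\kappa(W_N),N\}\,d\pi.$$

The inequality $1-e^{-x}\ge\frac12\min(x,1)$ gives $\mathbb E[e^{-N^aK_N}\mid\mathbf X]\le e^{-I_N/2}$. Hence $I_N\to0$ in probability.

Let $g_N=\min\{N^a(L_N-4)_+,N\}$. Since $2+\log4<4$,

$$I_N\ge\int g_N\,\mathbf 1\{W_N\le4e^{-L_N}\}\,d\pi.$$

By (14) and (17), $I_N\ge\frac1{16}\int g_N\,d\pi$ with probability at least $1/16$. So the deterministic sequence $\int g_N\,d\pi$ tends to zero. Finally, by (16),

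$$\Lambda_a(N)\le\int g_N\,d\pi+3N^a\,\mathbb P(L_N(Y)>1)\to0.$$

This proves (18).

Part (i) now follows from (10), the SLLN, and (18) with $a=0$. Under (7), the classical CLT gives

$$G_N:=\sqrt N(A_N+\bar R_N-1)\xrightarrow{d}\mathcal N(0,\Sigma).$$

So (10) and (18) also give part (iii) and the sufficiency in part (ii).

*Step 5: necessity in (ii).* Suppose that $Z_N=\sqrt N(\hat{\mathcal H}_N-\mathcal H)$ converges to a centered law.

We first show that $\log p\in L^2(\pi)$. Let $f_N=\log(pW_N)$ where this is finite, and $f_N=0$ elsewhere. The variable $Z_N'=N^{-1/2}\sum_\ell(f_N(Y_\ell)-\mathcal H)$ equals $Z_N$ with probability tending to one. For $s\neq0$,

$$\big|\mathbb E[e^{isZ_N'}\mid\mathbf X]\big|^2\le\exp\Big(-N\iint\Big[1-\cos\frac{s(f_N(y)-f_N(y'))}{\sqrt N}\Big]\pi(dy)\pi(dy')\Big).$$

Almost surely $f_N\to\log p$ $\pi$-a.e. By Fatou's lemma, the lower limit of $N$ times the double integral is at least $s^2\,\mathrm{var}[\log p(Y)]$. If this variance were infinite, $\mathbb Ee^{isZ_N'}$ would tend to zero for all $s\ne0$. This is incompatible with convergence in distribution.

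We next show that $R\in L^2(\mu)$. By (10),

$$\sqrt N(\bar R_N-1)\ge Z_N-\sqrt NA_N-\sqrt NM_N, \tag{19}$$

and the right side is now known to be $O_{\mathbb P}(1)$. Suppose that $\xi=R(X)-1$, which is centered and at least $-1$, has infinite variance. For $s\ge0$ put

$$\varphi(s)=\mathbb Ee^{-s\xi}-1=s^2\,\mathbb E\Big[\xi^2\int_0^1(1-u)e^{-us\xi}\,du\Big].$$

This function is continuous and satisfies $\varphi(2s)\le4e\,\varphi(s)$ for $s\le1$. By Fatou's lemma, $\varphi(s)/s^2\to\infty$ as $s\downarrow0$. For large $N$ we can therefore choose $s_N\to0$ with $\varphi(s_N)=1/N$, and then $s_N\sqrt N\to0$.

The variable $V=\exp(-s_NN(\bar R_N-1))$ has $\mathbb EV=(1+1/N)^N\ge2$ and $\mathbb EV^2\le e^{4e}$. By the Paley–Zygmund inequality, $\mathbb P(V\ge3/2)\ge e^{-4e}/4$. On this event

$$\sqrt N(\bar R_N-1)\le-\frac{\log(3/2)}{s_N\sqrt N}\longrightarrow-\infty,$$

which contradicts (19). Thus (7) holds.

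We can now write $Z_N=G_N-D_N+o_{\mathbb P}(1)$, where $D_N=\sqrt N(B_N+K_N)\ge0$. The pair $(G_N,D_N)$ is $O_{\mathbb P}(1)$. For any subsequential limit $(G,D)$ in distribution, both $G$ and $G-D$ are centered, while $D\ge0$. This forces $D=0$. So $D_N\to0$ in probability, and (18) gives (8). □

The almost sure behavior obeys a dichotomy. As in (2), the samples of size $N$ are the initial segments of two fixed sequences.

**Theorem 2** *Assume (3). If*

$$\sum_{N\ge1}\mathbb P\big(L_N(Y)>N\big)<\infty, \tag{20}$$

*then $\hat{\mathcal H}_N\to\mathcal H$ almost surely. If the series diverges, then $\liminf_N\hat{\mathcal H}_N=-\infty$ almost surely.*

*Proof.* We use a truncated form of an argument of Maker (1940). Let $f_N:E\to[0,\infty]$ be deterministic measurable functions such that $f_N\to0$ $\pi$-a.e. and $F=\sup_N\min(f_N,N)\in L^1(\pi)$. Then

$$\frac1N\sum_{\ell=1}^Nf_N(Y_\ell)\to0\quad\text{a.s.} \tag{21}$$

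Indeed, almost surely $\max_{\ell\le N}F(Y_\ell)<N$ for large $N$, and then truncation at $N$ changes no term of the sum. By the SLLN, the upper limit in (21) is at most $\int\sup_{n\ge m}\min(f_n,n)\,d\pi$ for every $m$. This bound tends to zero as $m\to\infty$, by dominated convergence.

We apply (21) conditionally on $\mathbf X$. Doob's inequality gives $\mathbb P(\sup_NW_N(y)>s)\le1/s$, so $\mathbb E\sup_N\log^+W_N(y)\le1$. Hence, whether or not (20) holds,

$$\frac1N\sum_{\ell=1}^N\log^+W_N(Y_\ell)\to0\quad\text{a.s.} \tag{22}$$

Let $\tau(y)$ be the smallest integer $m\ge1$ with $L_m(y)\le m$. By monotonicity $\{\tau>m\}=\{L_m>m\}$. Thus (20) means that $\mathbb E\tau(Y)<\infty$.

Assume (20) and take $f_N=\log^-W_N$. Let $n\ge\tau(y)$ be an integer. If $F(y)>n+1$, then for some $N>n$,

$$W_N(y)<e^{-n-1}\le\tfrac12e^{-L_{\tau(y)}(y)}.$$

By (15), this has probability at most $e^{-n/(8\tau(y))}$. Summing over $n$ gives $\mathbb EF(y)\le1+9\tau(y)$. So $F\in L^1(\pi)$ almost surely, and (21) applies. Together with (22) and $A_N\to0$, this proves strong consistency.

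Assume now that $\mathbb E\tau(Y)=\infty$, and fix an integer $c\ge1$. The sets $\Gamma_N=\{\tau>cN\}$ satisfy $\sum_N\pi(\Gamma_N)=\infty$, and $L_N\ge L_{cN}>cN$ on $\Gamma_N$. For $N\ge2$ put

$$u_N=\pi\{y\in\Gamma_N:W_N(y)\le4e^{-cN}\}.$$

Then $u_N\le\pi(\Gamma_N)$, and $\mathbb Eu_N\ge\pi(\Gamma_N)/8$ by (14). Applying (17) to the partial sums shows that $\mathbb P(\sum u_N=\infty)\ge1/16$. A finite permutation of the $X_k$ changes only finitely many $u_N$. By the Hewitt–Savage law, this probability is therefore one.

Given $\mathbf X$, the events $\{Y_N\in\Gamma_N,\ W_N(Y_N)\le4e^{-cN}\}$ are independent, with probabilities $u_N$. By the second Borel–Cantelli lemma, infinitely many of them occur. For each such $N$,

$$\hat{\mathcal H}_N-\mathcal H\le A_N-c+\frac{\log4}N+\frac1N\sum_{\ell=1}^N\log^+W_N(Y_\ell).$$

By (22), $\liminf_N\hat{\mathcal H}_N\le\mathcal H-c$ almost surely, and $c$ is arbitrary. □

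The criteria can often be checked through moments.

**Corollary 1** *Assume (3).*

*(a) If $\mathbb E\,r^2<\infty$, then $\hat{\mathcal H}_N\to\mathcal H$ almost surely. If also $\log p\in L^2(\pi)$, the CLT of Theorem 1(ii) holds.*

*(b) If $\mathbb E\log^-r<\infty$, then $\hat{\mathcal H}_N\to\mathcal H$ almost surely.*

*(c) The CLT holds if (7) is satisfied and, for some $k>2$,*

$$\mathbb E(\log^-r)^k<\infty\qquad\text{and}\qquad\mathbb E\,r^{\frac32+\frac1{2(k-1)}}<\infty.$$

*Proof.* (a) Jensen's inequality gives $R\in L^2(\mu)$, and we have $\Psi(N)=o(1/N)$. Let $v(y)=\mathbb E\,r(X,y)^2$. By the Cauchy–Schwarz inequality, $\int_0^{1/N}Q_y\le\sqrt{v(y)/N}$. So $L_N(y)>1$ implies $v(y)>N/4$. As $v\in L^1(\pi)$, we obtain (20), and also $\Lambda_{1/2}(N)\le N\,\mathbb P(v(Y)>N/4)\to0$.

(b) We have $e^{-L_4(y)}\ge Q_y(1/2)/4$ and, for any $k\ge1$,

$$(\log^-Q_y(1/2))^k\le2\,\mathbb E(\log^-r(X,y))^k.$$

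Hence $\mathbb E(\log^-r)^k<\infty$ implies $L_4\in L^k(\pi)$. Since $L_N\le L_4$ for $N\ge4$, the case $k=1$ gives (20).

(c) The moment of $r$ gives $\Psi(N)=o(N^{-k/(2k-2)})$, so $\sqrt N\Psi(N)\to0$. By Hölder's inequality and (16), for $N\ge4$,

$$\Lambda_{1/2}(N)\le\sqrt N\,\|L_4\|_{L^k(\pi)}\big(4\Psi(N/4)\big)^{1-1/k}\to0.\qquad\square$$

**Remark:** Take $E=\{1,2,\dots\}$ with counting measure, $q(x,y)=\mathbf 1\{x=y\}$ and $\mu(\{y\})=2^{-y}$. Then $e^{-L_N(y)}=(1-2^y/N)_+$ and $\Psi(s)=\mathbb P(2^Y>s)$.

If $\pi=\mu$, then $\mathbb E\,r^s<\infty$ for every $s<2$, but $\Lambda_0(N)\ge N\,\mathbb P(2^Y\ge N)\ge1$. The estimator is not even weakly consistent, so the exponent 2 in (a) cannot be lowered.

If instead $\pi(\{y\})\propto2^{-y}/y$, then $R$ is bounded and $\mathbb P(2^Y\ge N)\asymp1/(N\log N)$. Now (7) and (8) hold, while (20) fails. The estimator satisfies the CLT although its lower limit is almost surely $-\infty$.

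For the ordinary entropy, Chauveau and Vandekerkhove introduce the second set of chains in order to simplify the analysis. One may instead simulate a single set and take $(X_k,Y_k)=(X_k^t,X_k^{t+1})$ in (2). We call the result $\tilde{\mathcal H}_N$. This kind of sample reuse appears in Huan and Marzouk (2013). For the identity kernel on a countable set it gives, up to sign, the plug-in entropy estimator, whose strong consistency is due to Antos and Kontoyiannis (2001). The next result shows that reuse removes the conditions on $L_N$.

**Theorem 3** *Assume (3) with $\pi=p\nu$.*

*(i) $\tilde{\mathcal H}_N\to\mathcal H$ almost surely if and only if $\mathbb E[r\log^+r]<\infty$, that is, if and only if $X^t$ and $X^{t+1}$ have finite mutual information.*

*(ii) Suppose that $\log p\in L^2(\pi)$. Then $\sqrt N(\tilde{\mathcal H}_N-\mathcal H)$ converges to a centered law if and only if $\sqrt N\Psi(N)\to0$. The limit is then $\mathcal N(0,\mathrm{var}[\log p(Y)])$.*

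*Proof.* The pairs $(X_k,Y_k)$ are now i.i.d. with density $r$ with respect to $\mu\otimes\pi$. We have $\tilde{\mathcal H}_N-\mathcal H=A_N+T_N$, where $T_N=N^{-1}\sum_\ell\log W_N(Y_\ell)$. Each $W_N(Y_\ell)$ is almost surely positive.

(i) Let $\mathcal S_N$ be the $\sigma$-field of events invariant under permutations of the first $N$ pairs, and put $F_N^\pm=\log^\pm W_N(Y_1)$. Then $F_N^\pm\to0$ almost surely, and

$$\frac1N\sum_{\ell=1}^N\log^\pm W_N(Y_\ell)=\mathbb E[F_N^\pm\mid\mathcal S_N].$$

This average tends to zero almost surely whenever $\sup_NF_N^\pm$ is integrable. Indeed, by reverse martingale convergence and the Hewitt–Savage law, its upper limit is at most $\mathbb E\sup_{n\ge m}F_n^\pm$ for every $m$.

For the negative part, fix $y$ and $0<\varepsilon<1$. Let $\sigma$ be the last $N$ with $W_N(y)<\varepsilon$, and set $\sigma=0$ if there is none. It is almost surely finite. The event $\{\sigma=N\}$ is symmetric in $X_1,\dots,X_N$, so

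$$\mathbb E[r(X_1,y)\mathbf 1\{\sigma\ge1\}]=\sum_{N\ge1}\mathbb E[W_N(y)\mathbf 1\{\sigma=N\}]\le\varepsilon.$$

Integrating against $\pi(dy)$ gives $\mathbb P(\inf_NW_N(Y_1)<\varepsilon)\le\varepsilon$. Thus $\sup_NF_N^-$ is always integrable.

For the positive part, we have

$$W_N(Y_1)\le r(X_1,Y_1)+\sup_{n\ge1}\frac1n\sum_{k=2}^{n+1}r(X_k,Y_1).$$

The supremum exceeds $s$ with probability at most $1/s$. So $\sup_NF_N^+$ is integrable when $\mathbb E\log^+r(X_1,Y_1)=\mathbb E[r\log^+r]$ is finite, and then $T_N\to0$ almost surely.

If this expectation is infinite, the Borel–Cantelli lemma gives $\limsup_N N^{-1}\log^+r(X_N,Y_N)=\infty$. Since $W_N(Y_N)\ge r(X_N,Y_N)/N$ and the average of the negative parts tends to zero, $\limsup_N T_N=\infty$.

(ii) Use $\log w=-\lambda(1/w)+\kappa(1/w)$ to write $T_N=\tilde B_N+\tilde K_N+\tilde M_N$, with

$$\tilde B_N=-\int W_N\,\lambda(1/W_N)\,d\pi,\qquad\tilde K_N=\frac1N\sum_{\ell=1}^N\kappa(1/W_N(Y_\ell))\ge0.$$

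The integrand is taken to be zero where $W_N=0$. Given $\mathbf X$, the $Y_\ell$ are independent and the average of their laws is $W_N\pi$. Hence $\tilde M_N$ is conditionally an average of independent centered variables. Apply (9) to $1/w$, multiply by $w$, and use $\int W_N\,d\pi=1$. This gives

$$h_N\le\tilde B_N\le7h_N,\qquad N\,\mathbb E\tilde M_N^2\le30\,\mathbb Eh_N\to0.$$

Jensen's inequality conditionally on $(X_1,Y_1)$ gives a bound which is classical in channel resolvability (see Hayashi, 2006):

$$\mathbb E[\tilde B_N+\tilde K_N]=\mathbb E\log W_N(Y_1)\le\mathbb E\log\Big(1+\frac{r(X_1,Y_1)}N\Big)=\int_0^\infty\frac{\Psi(Nu)}{1+u}\,du.$$

If $\sqrt s\,\Psi(s)\to0$, the integral is $o(N^{-1/2})$ by dominated convergence. The CLT then follows from that for $A_N$.

Conversely, suppose that the limit law exists and is centered. The last paragraph of Step 5, with the sign of the remainder reversed, shows that $\sqrt N(\tilde B_N+\tilde K_N)\to0$ in probability. Hence $\sqrt Nh_N\to0$ in probability, and (13) applies because $R=1$. □

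## 3 Application to the stability of Markovian systems

The stability diagnostic of Chauveau and Vandekerkhove runs one kernel from two initial laws and follows the Kullback information between the resulting marginals. This information is an ordinary entropy minus an external entropy, and both are estimated by (2). We determine exactly when these estimates are consistent and asymptotically normal in their test model.

### 3.1 The Gaussian autoregression

Let $X^{t+1}=\rho X^t+\varepsilon_{t+1}$, with $\rho\ne0$ and i.i.d. nondegenerate Gaussian noise. Both initial laws are Gaussian, and point masses are allowed when $t\ge1$. Let $\eta\in(0,1)$ be the squared correlation of $X^t$ and $X^{t+1}$. Let $\theta$ be the variance of $p_1^{t+1}$ divided by that of $p^{t+1}$.

**Proposition 1** *In this model $\hat{\mathcal H}_N$ is strongly consistent for all values of the parameters. The CLT of Theorem 1(ii) holds if and only if $\theta<1+1/\eta$.*

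*Proof.* After affine changes of variables, $\mu=p\nu=\mathcal N(0,1)$, $\pi=\mathcal N(m,\theta)$ and

$$r(x,y)=(1-\eta)^{-1/2}\exp\Big(-\frac{\eta x^2-2\sqrt\eta\,xy+\eta y^2}{2(1-\eta)}\Big).$$

Both $\log r$ and $\log p$ have moments of all orders, so Corollary 1(b) applies.

The measure $R\mu$ is $\mathcal N(\sqrt\eta\,m,\ \eta\theta+1-\eta)$. Hence $R\in L^2(\mu)$ exactly when $\eta\theta+1-\eta<2$, that is, when $\theta<1+1/\eta$. By Theorem 1 this condition is necessary.

For $s>1$, the moment $\mathbb E\,r^s$ is finite exactly when the quadratic form in the corresponding Gaussian integral is positive definite. This means $(s\eta+1-\eta)(s\eta+(1-\eta)/\theta)>s^2\eta$, or equivalently

$$\theta<\theta_s:=\frac{1+(s-1)\eta}{s(s-1)\eta}.$$

Now $\theta_{3/2}=(4+2\eta)/(3\eta)>1+1/\eta$. So $\theta<1+1/\eta$ gives $\mathbb E\,r^s<\infty$ for some $s>3/2$, and Corollary 1(c) applies with $k$ large. □

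By comparison, a moment of order $2+\gamma$ requires $\theta<\theta_2=\frac12(1+1/\eta)$. When $\theta=1$, a moment of order $4+\gamma$ requires $\eta<1/9$. The simulations of the original paper use deterministic starting points and $\rho\ge0.7$. There $\theta=1$ and $\eta\ge\rho^2/(1+\rho^2)>1/9$ for all $t\ge1$, so they fall outside the earlier strong law. Proposition 1 covers them.

## 4 Application to the entropy of normalized sums

Let $\xi_1,\xi_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^d$. The sums $n^{-1/2}(\xi_1+\dots+\xi_n)$ form an inhomogeneous Markov chain, and Chauveau and Vandekerkhove use its entropy to measure the distance to normality.

Fix $n\ge1$ and consider the ordinary entropy at time $n+1$. Rescaling changes neither $r$ nor the estimation error. We may therefore take $X\sim f^{*n}$, $p=f^{*(n+1)}$ and $q(x,y)=f(y-x)$.

### 4.1 Student-type examples

Write $\langle x\rangle=1+|x|$. The assumption below covers the Student law with $\alpha$ degrees of freedom.

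**Proposition 2** *Suppose that $f(x)\langle x\rangle^{d+\alpha}$ is bounded above and below by positive constants, for some $\alpha>0$. Then $\mathbb E\,r^2=\infty$, and:*

*(a) $\hat{\mathcal H}_N$ is strongly consistent;*

*(b) the CLT of Theorem 1(ii) holds if and only if $\alpha>d$;*

*(c) for $0<a<1/2$, $N^a(\hat{\mathcal H}_N-\mathcal H)\to0$ in probability if and only if $a<\alpha/(\alpha+d)$.*

*Proof.* Put $D=d+\alpha$. Constants may depend on $n$ and $f$. By induction, $f^{*j}(x)\asymp\langle x\rangle^{-D}$ for each $j$. For the upper bound, one of the two arguments in the convolution integral has norm at least $|x|/2$. For the lower bound, restrict that integral to the unit ball. In particular $\log p\in L^2(\pi)$, and (7) holds because $R=1$.

We also get $r(x,y)\asymp(\langle y\rangle/\langle y-x\rangle)^D$. The inequality $\langle u+v\rangle\le\langle u\rangle\langle v\rangle$ then gives

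$$c\langle x\rangle^{-D}\le r(x,y)\le C\langle x\rangle^D. \tag{23}$$

The lower bound does not depend on $y$, so $L_2$ is bounded. This gives (20) and, by (16), $\Lambda_a(N)=O(N^a\Psi(N/4))$.

Next, $\Psi(s)=\mathbb P(r(X,X+\xi)>s)$, where $\xi\sim f$ is independent of $X$. By (23), $r(X,X+\xi)\le C\langle X\rangle^D$. On $\{|\xi|\le1\}$ we also have $r(X,X+\xi)\ge c'\langle X\rangle^D$. Since $\mathbb P(\langle X\rangle>u)\asymp u^{-\alpha}$ for large $u$,

$$\Psi(s)\asymp s^{-\alpha/(\alpha+d)},\qquad s\to\infty.$$

Thus $\mathbb E\,r^2=\int_0^\infty\Psi(s)\,ds=\infty$, and (a)–(c) follow from Theorems 1 and 2. □

For the univariate $t(3)$ model, the original paper examined its moment condition only by numerical integration. Proposition 2 shows that this condition in fact fails, but that strong consistency and the CLT both hold. The Cauchy model, $\alpha=d=1$, lies on the boundary. There the estimator is strongly consistent and its error is $o_{\mathbb P}(N^{-a})$ for every $a<1/2$, yet $\sqrt N(\hat{\mathcal H}_N-\mathcal H)$ has no centered limit law.
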